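# The Price of the Closed List: Tight Lower Bounds for Goal-HSVI

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-HSVI [Horák *et al.*, 2018] solves undiscounted POMDPs with positive costs to a prescribed precision $\epsilon$. Its termination rests on a depth limit and a closed list of histories, which bound the number of trials only by the size of the history tree. We show that this bound cannot be substantially improved. For the algorithm as published, run in exact arithmetic, we prove three results. (1) On a fully observable MDP with 11 states, a fixed depth limit $T$ leads to $2^{\Omega(T)}$ trials under every observation heuristic that is monotone in probability and gap. With the published limit, this is tight up to a constant in the exponent, and it is doubly exponential in the input size. (2) With the published heuristic, three-state POMDPs require $(\overline C/\epsilon)^{\Omega(\overline C/c_{\min})}$ trials however the limit is varied. Here $\overline C$ is the largest cost of the uniform policy and $c_{\min}$ is the least step cost. A logarithmic limit matches this bound up to a constant in the exponent. (3) The iterative-deepening variant proposed for practical use can run forever on a three-state MDP, and its termination on a given MDP is undecidable.

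## 1 Introduction

**Goal-POMDPs.** In a Goal-POMDP, an agent with partial information pays a positive cost at each step until it reaches a goal, and it minimizes the expected total. Heuristic search value iteration (HSVI) [Smith and Simmons, 2004; 2005] maintains two bounds on the optimal cost and refines them along simulated plays, called trials. Its convergence proof needs discounting, which Goal-POMDPs lack.

**The closed list.** Goal-HSVI [Horák *et al.*, 2018] restores convergence. It initializes the upper bound with the uniform policy, cuts trials at a depth limit, and stores exhausted histories in a closed list. The list eventually forces the search into branches that the heuristic neglects. Because the proved limit is large, the experiments in that paper use iterative deepening instead, for which no convergence proof is given. In those experiments the list stays about as small as the value functions. We ask whether the guarantee can be strengthened to an efficient one, and whether it extends to iterative deepening.

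**Previous results.** Smith and Simmons [2004] bound the work of discounted HSVI by the size of the history tree, and describe this bound as conservative. Smith [2007, Theorem 6.9] shows that, without discounting, the observation heuristic can be trapped in a loop. The closed list was introduced to escape this trap. Tomášek *et al.* [2021] develop depth-limited HSVI for shortest-path games. Ho *et al.* [2024] remark that a history list may be ineffective when many histories share a belief, but do not quantify this. We know of no earlier lower bound on the number of trials of Goal-HSVI.

The closest technique is due to Balaji *et al.* [2019]. They simulate counter programs by synchronous value iteration to prove that finite-horizon MDP optimization is EXPTIME-complete. Like them, we represent signed quantities relative to an offset. Varonka and Watanabe [2025] study Bellman operators as piecewise affine dynamical systems. In our setting, the simulation must also control which states the search chooses to update.

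**Our contributions.** We determine the worst case of Goal-HSVI up to constants in the exponent, for bounded numbers of actions and observations and a fixed value of its parameter $\eta$. Table 1 lists the results, using terms defined in Section 2.

| Depth limit | Observation rule | Instances | Number of trials | Result |
|---|---|---|---|---|
| published limit $\overline T$ | any monotone | 11-state MDPs | $2^{\Theta(\overline T)}$ | Theorem 1 |
| best schedule | published | 3-state POMDPs | $(\overline C/\epsilon)^{\Theta(\overline C/c_{\min})}$ | Theorem 2, Proposition 1 |
| any schedule | any monotone | $(d+2)$-state MDPs | at least $2^{d+1}$ | Proposition 2 |
| iterative deepening | published | 3-state MDP | infinite | Proposition 3 |
| iterative deepening | any monotone | MDPs | finiteness undecidable | Theorem 3 |

Table 1: Results for Goal-HSVI in exact arithmetic.

Our main construction makes the $\alpha$-vector updates execute a program, whose output dictates the observations that the heuristic selects. If the program counts in binary, the trials keep producing new histories, so the closed list does not intervene. Meanwhile, the state responsible for the error stays one step away and is never visited.

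These are lower bounds for a family of algorithms, and the instances themselves are easy. They are consistent with the convergence theorem of Horák *et al.*

## 2 Goal-POMDPs and the Closed-List Algorithm

A Goal-POMDP has finite sets of states, actions $\mathcal A$ and observations $\mathcal O$, transition probabilities $P_a(s,s')$, and observation probabilities $Q_a(o|s')$. The goal $g$ is absorbing, free of cost, announced by its own observation, and reachable from every state. All other costs $c(s,a)$ are positive, with minimum $c_{\min}$. The initial belief $b_0$ has $b_0(g)=0$.

For a belief $b$, let $c(b,a)$ be the expected cost of $a$, let $O_a(o|b)$ be the probability of observing $o$, and let $b_a^o$ be the posterior. Only observations of positive probability are explored. The optimal cost is $V^*$. The *uniform policy* plays all actions with equal probability. Its cost from $s$ is $U(s)$, and $\overline C=\max_sU(s)$.

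**Bounds.** The upper bound is $\overline V(b)=\min_{\alpha\in\Gamma}\langle\alpha,b\rangle$, initially with $\Gamma=\{U\}$. The lower bound $\underline V\ge0$ is the sawtooth interpolation of stored points. Initially these are the corner values of the fast informed bound [Hauskrecht, 2000]. Write

$$\Delta(b)=\overline V(b)-\underline V(b),\qquad \underline Q(b,a)=c(b,a)+\sum_oO_a(o|b)\,\underline V(b_a^o).$$

We call $\Delta(b)$ the *gap*. An *update* at $b$ stores the point $(b,\min_a\underline Q(b,a))$. It also forms the vectors

$$\alpha_a(s)=c(s,a)+\sum_{s',o}P_a(s,s')\,Q_a(o|s')\,\alpha_a^o(s'),\tag{1}$$

where $\alpha_a^o\in\Gamma$ is minimal at $b_a^o$, and adds to $\Gamma$ one $\alpha_a$ that is smallest at $b$. If $o$ is impossible at $b$, then $\alpha_a^o\in\Gamma$ is arbitrary. Updates keep both bounds valid and never loosen them. As in [Horák *et al.*, 2018], vectors are not masked. Arithmetic is exact, and ties may be broken arbitrarily.

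An *MDP* is an instance in which $b_0$ is a single state and each observation names the new state. There the fast informed bound is exact, so $\underline V(s)=V^*(s)$ throughout the run.

**Trials.** Fix $\epsilon>0$, $\eta\in[0,1)$ and an integer depth limit $T$. While $\Delta(b_0)>\epsilon$, Goal-HSVI runs a *trial*, which calls the following procedure on the empty history. A history is *closed* if it is in the closed list, and *open* otherwise.

> At an action-observation history $\sigma$ with belief $b$:
> 1. If $\Delta(b)\le\eta\epsilon$ or $|\sigma|\ge T$, close $\sigma$ and return.
> 2. Choose $a^*$ minimizing $\underline Q(b,a)$, and update at $b$.
> 3. If every $\sigma a^*o$ is closed, close $\sigma$ and return.
> 4. Select $o$ with $\sigma a^*o$ open, recurse on $\sigma a^*o$, and update at $b$ again.

Each trial closes exactly one history. The published limit is $T=\lceil\overline T\rceil$, where

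$$\overline T=\frac{\overline C}{c_{\min}}\cdot\frac{\overline C-\eta\epsilon}{(1-\eta)\epsilon}.$$

**Observation rules.** In step 4, the *published rule* maximizes $O_{a^*}(o|b)\,(\Delta(b_{a^*}^o)-\eta\epsilon)$. Call an open observation *dominant* if no open observation is more probable, and its gap exceeds both $\eta\epsilon$ and the gap of every other open observation. A rule is *monotone* if it selects a dominant observation whenever one exists. In all other situations it may behave arbitrarily. Both the published rule and the rule that maximizes the unweighted gap are monotone.

**Upper bounds.** We first record the bounds to be matched. For $\epsilon<\overline C$, let

$$T^*=\left\lceil\frac{2\overline C}{c_{\min}}\right\rceil\cdot\left\lceil\log_2\frac{\overline C}{(1-\eta)\epsilon}\right\rceil.$$

The case $T\ge\overline T$ below is Theorem 1 of [Horák *et al.*, 2018]. The case $T\ge T^*$ combines their argument with the standard iteration of Markov's inequality.

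**Proposition 1.** *Let $\epsilon<\overline C$. With any observation rule and a fixed limit $T\ge\min(\overline T,T^*)$, Goal-HSVI terminates within $2(|\mathcal A||\mathcal O|)^T$ trials.*

*Proof.* Until the empty history is closed, each trial closes a new history of length at most $T$. It therefore suffices to show that $\Delta(b_0)\le\epsilon$ once the empty history is closed.

Build a tree from the empty history. Histories closed in step 1 are leaves, and a history closed in step 3 has the children $\sigma a^*o$. Label each node with the bounds $\mathrm{lo}(\sigma)$ and $\mathrm{up}(\sigma)$ at its belief when it was closed. Children are closed before the update that precedes the closing of their parent. Hence

$$\mathrm{lo}(\sigma)\ge c(b,a^*)+\mathbb E_o\,\mathrm{lo}(\sigma a^*o),\qquad \mathrm{up}(\sigma)\le c(b,a^*)+\mathbb E_o\,\mathrm{up}(\sigma a^*o).$$

It follows that $\Delta(b_0)\le\eta\epsilon+p(\overline C-\eta\epsilon)$, where $p$ is the probability that a random descent reaches depth $T$.

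The first inequality also shows that the expected number of steps from any node to a leaf is at most $\overline C/c_{\min}$. Thus $p\le\overline C/(c_{\min}T)$, which suffices if $T\ge\overline T$. Moreover, from any node, the descent lasts another $\lceil2\overline C/c_{\min}\rceil$ steps with probability at most $1/2$. So $T\ge T^*$ gives $p\le(1-\eta)\epsilon/\overline C$, which also suffices. □

## 3 Running Programs in Point-Based Updates

An update chooses its action by looking at one belief, but the resulting vector changes the bound at every state. We use the choice to implement a test and the vector to implement an assignment.

**Programs.** Let $\Sigma=\{\mathtt0,\mathtt1,\#,+\}$. A *program* has a finite set $R$ of registers, including a unit register $u$, a start vector $v_0\in\mathbb Z^R$, and a finite set $I$ of instructions. Instruction $i$ consists of an integer matrix $F_i$, an integer linear form $h_i$ called its *score*, and a letter $\ell_i\in\Sigma$. The run is

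$$i_t=\arg\min_ih_i(v_{t-1}),\qquad v_t=F_{i_t}v_{t-1},\qquad \omega_t=\ell_{i_t}\qquad(t\ge1).$$

We call $\omega_1\omega_2\cdots$ the *output*. We require that along the run the minimizer is unique, $v_t\ge0$, and $v_t(u)=1$. Adding one linear form to all scores does not change the run, so we may assume that the scores have nonnegative coefficients.

**States and transitions.** Fix a program, a rational $L>0$, and a set $J\subsetneq I$ of *halting* instructions. The MDP has states $X\cup\{z,g\}$, where $X=\Sigma\cup R\cup\{*\}$. We call the states in $\Sigma$ *lamps*, and start in the lamp $\#$. The actions are the instructions and one further action, *exit*.

Register contents will be stored as differences from the value at $*$. Define linear maps $E:\mathbb R^X\to\mathbb R^R$ and $D_i:\mathbb R^R\to\mathbb R^X$ by

$$(Ex)(r)=x(*)-x(r),\qquad (D_iv)(s)=\begin{cases}0&s=*,\\-(F_iv)(s)&s\in R,\\2h_i(v)+v(u)&s=\ell_i,\\2h_i(v)&s\in\Sigma\setminus\{\ell_i\}.\end{cases}$$

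Then $E\mathbf1=0$ and $ED_i=F_i$. Let $\pi(s)=1/5$ on lamps and $\pi(s)=1/(10(|R|+1))$ on the rest of $X$.

In a state of $X$, instruction $i$ costs 1. It moves to $z$ with probability $1/10$, and within $X$ according to the matrix

$$P_i=\mathbf1\pi^\top+\lambda D_iE.\tag{2}$$

Choose a rational $\lambda>0$ so small that $\lambda\|v_0\|_\infty<1/20$ and $|P_i(s,s')-\pi(s')|\le\pi(s')/20$ for all $i,s,s'$. The rows of $P_i$ are positive and sum to $9/10$. Since $E$ ignores the lamps, each lamp is entered with probability exactly $1/5$. Every other successor is less probable.

**Remaining costs.** Let $x_0\in\mathbb R^X$ equal $1/2-\lambda v_0(r)$ at each register $r$, and $1/2$ elsewhere. In $s\in X$, *exit* leads to $g$ at cost

$$c(s,\mathit{exit})=11+L+x_0(s)+\sum_{i\in I}(x_0-P_ix_0)(s).\tag{3}$$

In $z$, every action leads to $g$. There *exit* and the instructions in $J$ cost 1, and the other instructions cost $1+L(|I|+1)/|I\setminus J|$. Finally, define $x_t=P_{i_t}x_{t-1}$.

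**Lemma 1.** *This MDP has $c_{\min}=1$, $\overline C=L+23/2$, and $V^*=11$ on $X$. At states of $X$, step 2 always chooses an instruction as $a^*$, and every update adds the vector of an instruction. Furthermore:*

*(a) $0<x_t\le\frac12(0.9)^t$ for all $t\ge0$.*

*(b) For $t\ge1$, the vector $x_t$ attains its maximum only at the lamp $\omega_t$.*

*(c) Suppose that the first $t\ge1$ updates take place at lamps and that $i_1,\dots,i_{t-1}\notin J$. After these updates, $\Delta(s)=L+x_t(s)$ on $X$. Also, $\Delta(z)=0$ if $i_t\in J$, and $\Delta(z)=L$ otherwise.*

*Proof.* Call a positive vector $x$ *flat* if $\min x>0.9\max x$. The vector $x_0$ is flat. For positive $x$, all entries of $P_ix$ lie between $0.95\,\pi^\top x$ and $1.05\,\pi^\top x$, so $P_ix$ is flat. Hence every $x_t$ is flat, and for every instruction $i$,

$$\max P_ix_t\le0.9\max x_t<\min x_t.\tag{4}$$

This proves (a). It also gives $c(s,\mathit{exit})>11+L+x_0(s)$, so $c_{\min}=1$.

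Clearly $V^*(z)=1$. Under instructions, $z$ is reached from $X$ in 10 steps on average. So $V^*=11$ on $X$, and the optimal actions there are exactly the instructions. As $\underline V=V^*$, step 2 chooses one of them.

Consider a function equal to $11+L+x$ on $X$ and to $1+L$ at $z$. Its backup under instruction $i$ equals, on $X$,

$$1+\tfrac9{10}(11+L)+\tfrac1{10}(1+L)+P_ix=11+L+P_ix.\tag{5}$$

The costs at $z$ average to $1+L$. By (3) and (5), the function with $x=x_0$ satisfies the evaluation equations of the uniform policy, and therefore equals $U$. This gives the value of $\overline C$.

All states of $X\cup\{z\}$ are possible successors under every instruction. So at any state of $X$, the vector $\alpha_i$ in (1) is the full backup of $\overline V$ under $i$. Since $\overline V\le U$, we have $\alpha_i(s)\le11+L+(P_ix_0)(s)<c(s,\mathit{exit})$ on $X$. Thus the added vector always belongs to an instruction.

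From (2) we get $EP_i=\lambda F_iE$. Since $Ex_0=\lambda v_0$, induction gives $Ex_t=\lambda^{t+1}v_t$, and hence

$$P_ix_{t-1}=(\pi^\top x_{t-1})\mathbf1+\lambda^{t+1}D_iv_{t-1}.\tag{6}$$

Put $h=h_{i_t}(v_{t-1})\ge0$. The vector $D_{i_t}v_{t-1}$ equals $2h+1$ at $\omega_t$, equals $2h$ at the other lamps, and is nonpositive elsewhere. This proves (b).

We prove (c) by induction. Before update $t$, the upper bound is $11+L+x_{t-1}$ on $X$ and $1+L$ at $z$. By (5) and (6), an update at a lamp $s$ picks the instruction minimizing $(D_iv_{t-1})(s)$. This quantity is $2h_i(v_{t-1})$ or $2h_i(v_{t-1})+1$. The scores are integers with a unique minimizer, so the update picks $i_t$.

By (4), the new vector $11+L+x_t$ is below the previous bound on all of $X$. At $z$, it equals 1 if $i_t\in J$, and exceeds $1+L$ otherwise. □

Under the hypothesis of (c), suppose that update $t$ is made in step 2. Then the lamp $\omega_t$ has maximal probability and strictly the largest gap. **Every monotone rule therefore selects $\omega_t$, provided that it is open.**

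## 4 Goal-HSVI with a Fixed Depth Limit

The closed list changes a trial only when that trial would enter a closed history. We now choose a program that postpones this event for exponentially many trials.

**Theorem 1.** *For every rational $L>0$ there is an MDP with 11 states, 5 actions, $c_{\min}=1$, $V^*(b_0)=11$ and $\overline C=L+23/2$, whose transition probabilities do not depend on $L$, and which has the following property. For every $\epsilon\le L$, every $\eta\in[0,1)$, every monotone rule and every fixed limit $T\ge12$, Goal-HSVI still has $\Delta(b_0)>L$ after*

$$N=2^{\lfloor T/2\rfloor-6}$$

*trials, and its closed list then holds $N$ histories. With the published limit, the total number of trials is $2^{\Theta(\overline T)}$.*

*Proof.* Apply Section 3, with $J=\emptyset$, to the following program. Its registers $(k,y,w,u)$ start at $(1,1,2,1)$. Assignments are simultaneous, and unlisted registers keep their values.

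| Instruction and letter | Assignment | Score | Selected when |
|---|---|---|---|
| $\mathtt0$ | $y\leftarrow2y$ | $0$ | $2y<w$ |
| $\#$ | $k\leftarrow k+2u,\ y\leftarrow k+2u$ | $2w-4y-u$ | $2y=w$ |
| $\mathtt1$ | $y\leftarrow2y-w$ | $4w-8y$ | $w<2y<2w$ |
| $+$ | $w\leftarrow2w$ | $6w-10y-u$ | $y\ge w$ |

For $u=1$, the differences between consecutive scores are $2(w-2y)-1$, $2(w-2y)+1$ and $2(w-y)-1$. Their signs give the last column for positive integers $y$ and $w$. Adding $10y+u$ to all scores makes their coefficients nonnegative.

*The output.* We claim that the output is $\#B_1B_2\cdots$. Here $B_n$ is the binary expansion of $n$ followed by $\#$, and preceded by $+$ if $n$ is a power of two. This is a delimited binary version of the sequence of Champernowne [1933].

Inductively, block $n$ starts with $k=y=2n+1$, and with $w$ the least power of two above $2n-1$. This holds for $n=1$ after the initial $\#$. Instruction $+$ then runs once if $n$ is a power of two, and does not run otherwise. Now $w$ is the least power of two above $2n+1$. So the binary fraction $y/w$ consists of the digits of $n$ followed by a final 1. Instructions $\mathtt0$ and $\mathtt1$ shift out the digits of $n$, leaving $y/w=1/2$. Then $\#$ sets up block $n+1$.

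*Windows do not repeat.* Let $m=\lfloor T/2\rfloor-2$, and consider the output up to the end of block $2^m-1$. This prefix has length at least

$$(m+1)2^{m-1}\ge T\,2^{m-3}=2TN.$$

Its blocks have length at most $m+2\le T/2$. So every window of $T$ consecutive letters in it contains two occurrences of $\#$, and hence a complete delimited number. That number determines the position of the window. Windows at different positions of the prefix are therefore distinct.

*The trials.* We show by induction that trial $j\le N$ makes $2T$ updates, all at lamps, and closes a history of length $T$ with observation sequence

$$\omega_{2T(j-1)+1}\cdots\omega_{2T(j-1)+T}.\tag{7}$$

When trial $j$ starts, $2T(j-1)$ updates have been made. Every closed history has length $T$ and an observation sequence different from (7). So every history whose observations form a prefix of (7) is open, whatever its actions.

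By Lemma 1, the gaps at lamps exceed $L\ge\epsilon$, and the rule selects the letters of (7) in order. The trial reaches depth $T$ after $T$ updates. It makes $T$ more updates at the same lamps while returning. This completes the induction, and Lemma 1 gives $\Delta(b_0)>L$.

Finally, $\overline T\ge\overline C^2/\epsilon>12$, so the lower bound applies to the published limit. Proposition 1 gives the upper bound $2\cdot55^{\lceil\overline T\rceil}$. □

**Consequences.** For fixed $L$ and $\eta$, a single MDP needs $2^{\Theta(1/\epsilon)}$ trials under the published limit. For $L=2^n$ and $\epsilon=1$, an input of $O(n)$ bits needs $2^{\Omega(4^n)}$ trials. By contrast, ordinary value iteration started from $U$ makes $z$ exact in one sweep, and then shrinks the error by a factor $0.9$ per sweep.

Take $L=2$ and the parameters $\epsilon=2$, $\eta=0.8$ used in the experiments of Horák *et al.* The published limit is then 402. Goal-HSVI needs more than $2^{195}$ trials, whereas three sweeps of value iteration suffice.

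**Changing the heuristic.** Horák *et al.* mention a different observation heuristic as an alternative to the closed list. No monotone rule can play this role. Without the list, Lemma 1 keeps all trials on the lamps forever, whatever their lengths.

## 5 Goal-HSVI with a Varying Depth Limit

Theorem 1 uses a fixed limit. It also uses score differences that vanish geometrically, so it makes no claim about floating-point runs. We now let the limit vary. In Theorem 2 and Proposition 3, the margins that determine the path of a trial do not vanish during the run.

### 5.1 Arbitrary Schedules

A *schedule* chooses a finite limit before each trial, possibly with full knowledge of the instance. It empties the closed list whenever the limit changes, and it may also do so between any other two trials. The next lemma shows that a preference for staying in place makes the closed list enumerate a complete binary tree.

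**Lemma 2.** *Let $b_0,\dots,b_d$ be distinct beliefs, with $d\ge1$, and let $a$ be an action. Suppose that for $k<d$, playing $a$ at $b_k$ has exactly two non-goal observations: "stay", leading to $b_k$, and "advance", leading to $b_{k+1}$. Suppose that until the first update at $b_d$, the following hold for all $k<d$:*

*(i) $\Delta(b_k)>\epsilon$;*

*(ii) step 2 chooses $a$ at $b_k$;*

*(iii) step 4 selects advance at $b_k$ only if stay is closed.*

*Then Goal-HSVI runs at least $2^{d+1}$ trials under every schedule.*

*Proof.* By (i), the algorithm cannot terminate before it updates $b_d$. If it never does so, the claim holds. Otherwise, consider the first such update, and let $T$ be the current limit.

The update takes place at a history of length less than $T$ with $d$ advances. Let $j$ be the number of stays before its first advance, so that $j+d<T$. By (iii), the history $\tau$ consisting of $j+1$ stays was closed before the current trial.

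Extend $\tau$ by at most $d-1$ stays and advances. The resulting history has length at most $j+d<T$, and its belief is some $b_k$ with $k<d$. By (i), it cannot have been closed in step 1 under the current limit. So if it is closed, it was closed in step 3, and by (ii) both of its extensions by stay and advance are closed too.

By induction, all $2^{d+1}-1$ extensions of $\tau$ by at most $d$ stays and advances are closed. Each was closed by a different earlier trial. □

**Theorem 2.** *Let $H\ge8$ be an integer and let $0<\epsilon\le H/8$. There is a Goal-POMDP with three states, three actions, three observations, $c_{\min}=1$ and $8H\le\overline C\le10H$, on which Goal-HSVI with the published rule runs more than*

$$\left(\frac H{4\epsilon}\right)^{H/8}$$

*trials, for every $\eta\in[0,1)$ and every schedule. The same holds if sawtooth interpolation is replaced by the upper convex hull, or if $\underline V=V^*$ is supplied from the start.*

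*Proof.* Set

$$W=8H,\qquad d=\left\lfloor\frac H8\log_2\frac H{4\epsilon}\right\rfloor\ge1,\qquad\beta=1-\frac1H,\qquad\theta=1-\frac1{2d}.$$

The states are $s_+$, $s_-$ and $g$, with $b_0(s_+)=1/4$ and $b_0(s_-)=3/4$. Let $r(s_+)=\beta/8$, $r(s_-)=\beta\theta/8$, and $e(s)=1/8-r(s)$. The actions are as follows.

- *Quit* leads to $g$ at cost $W$.
- *Stop* leads to $g$, at cost $W/2$ from $s_+$ and $3W/2$ from $s_-$.
- *Wait* costs $We(s)$ and leads to $g$ with probability $e(s)$. Otherwise the state is unchanged. The observation is stay with total probability $7/8$, and advance with total probability $r(s)$.

The least cost is $We(s_+)=1$. Waiting until the goal is reached has expected cost $W$ from either state. Stay does not change the belief. After $k$ advances, the belief $b_k$ gives $s_+$ probability

$$p_k=\frac1{1+3\theta^k}.$$

For $0\le k\le d$ we have $\theta^k\ge1/2$, so $1/4\le p_k\le2/5$. The uniform policy satisfies

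$$U(s_+)=W-\frac{W/2}{2+e(s_+)},\qquad U(s_-)=W+\frac{W/2}{2+e(s_-)}.$$

This gives the bounds on $\overline C$. Since $\frac35\cdot\frac8{17}>\frac25\cdot\frac12$, it also gives $\langle U,b_k\rangle>W$ for $k\le d$. At these beliefs *stop* costs more than $W$ as well. We now verify the conditions of Lemma 2 for $a=\mathit{wait}$.

*The upper bound is frozen.* At the first update, the vectors of *wait* and *stop* exceed $W$ at $b_0$. So that update adds the vector of *quit*, which equals $W$ in both non-goal states. This vector is then the unique best one at $b_0,\dots,b_d$, and its backup under *wait* is the same vector. Later updates at $b_0,\dots,b_{d-1}$ therefore add nothing new, and $\overline V(b_k)=W$ for $k\le d$.

*Conditions (i) and (ii).* From $b_k$, consider the policy that waits for $4d$ further advances and then stops. Compared with waiting until the goal, it saves

$$\frac W2\,\beta^{4d}\bigl(p_k-(1-p_k)\theta^{4d}\bigr)\ \ge\ \frac W{16}\,\beta^{4d}\ \ge\ \frac W{16}\,2^{-8d/H}\ \ge\ 2\epsilon.$$

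Here we used $\theta^{4d}\le\exp(-2)<1/6$ and $\beta^H\ge1/4$. Put $f_k=W-\underline V(b_k)$. Then $f_k\ge W-V^*(b_k)\ge2\epsilon$, which gives (i).

For $k<d$, the other two actions cost at least $W>V^*(b_k)$. So *wait* is optimal, and $\underline Q(b_k,\mathit{wait})\le V^*(b_k)<W$. This gives (ii).

*Condition (iii).* Let $r_k\le1/8$ be the probability of advance at $b_k$. We claim that for $k<d$,

$$r_kf_{k+1}\le\tfrac38f_k.\tag{8}$$

Identify a belief with its probability of $s_+$. For both interpolation schemes, $\underline V$ is the maximum of a family of chords joining stored points. These points lie at $0$, at $1$, and at some of the $p_j$, and their values are at most $W$. Take a chord on an interval $[q,q']$ that attains $\underline V(b_k)$.

Suppose first that $p_k$ is an endpoint. Then $\underline V(b_k)$ was stored by an update at $b_k$. Let $f'_j\ge f_j$ be the values just before that update. Since $c(b_k,\mathit{wait})=W(1/8-r_k)$,

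$$f_k=\tfrac78f'_k+r_kf'_{k+1}\ge\tfrac78f_k+r_kf_{k+1},$$

which implies (8). If $\underline V=V^*$, the Bellman equation gives the same inequality.

Suppose instead that $q<p_k<q'$. Then $q\le p_{k-1}$ and $q'\ge p_{k+1}$, where $p_{-1}$ is defined by the same formula as the other $p_j$. The difference between $W$ and the chord is affine. It is nonnegative at $q$, equals $f_k$ at $p_k$, and is at least $f_{k+1}$ at $p_{k+1}$. Using $p_{j+1}-p_j=3\theta^j(1-\theta)p_jp_{j+1}$, we obtain

$$\frac{f_{k+1}}{f_k}\le\frac{p_{k+1}-q}{p_k-q}\le1+\frac{p_{k+1}-p_k}{p_k-p_{k-1}}=1+\theta\,\frac{p_{k+1}}{p_{k-1}}\le1+\frac1\theta\le3.$$

This proves (8).

The published rule gives stay the score $\frac78(f_k-\eta\epsilon)>\frac7{16}f_k$. By (8), it gives advance at most $\frac6{16}f_k$. So (iii) holds, and Lemma 2 yields at least $2^{d+1}>(H/(4\epsilon))^{H/8}$ trials. □

For fixed $\eta$, Proposition 1 with $T=T^*$ matches this bound. The best schedule therefore takes

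$$(\overline C/\epsilon)^{\Theta(\overline C/c_{\min})}$$

trials on this family, which is the worst possible order of exponent for bounded $|\mathcal A|$ and $|\mathcal O|$. Yet only $T+1$ non-goal beliefs occur within depth $T$. For $H=200$ and $\epsilon=2$, the lower bound is $25^{25}>10^{34}$.

If the number of states may grow, an exponential bound survives even when the schedule and the rule are both changed.

**Proposition 2.** *For every $d\ge1$ and $L>0$ there is an MDP with $d+2$ states, two actions, $c_{\min}=1$ and $\overline C=3d+L+1$, on which every schedule with every monotone rule runs at least $2^{d+1}$ trials whenever $\epsilon\le L$.*

*Proof.* The states are $s_0,\dots,s_d$ and $g$, and the start is $s_0$. For $k<d$, the action *step* costs 1 and leads from $s_k$ to $s_k$ or $s_{k+1}$ with equal probability. The action *exit* leads from $s_k$ to $g$ at cost $3(d-k)+L+3/2$. In $s_d$ both actions lead to $g$, with *exit* costing 1 and *step* costing $1+2L$.

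Then $V^*(s_k)=2(d-k)+1$ and $U(s_k)=3(d-k)+L+1$. For $k<d$, the unique optimal action is *step*. Initially,

$$\Delta(s_0)>\Delta(s_1)>\dots>\Delta(s_d)=L.\tag{9}$$

An update at $s_k$ with $k<d$ adds the vector of *step*, since its value there is at most $U(s_k)-1/2$. This leaves $\Delta(s_d)$ unchanged. For each $j<d$, the new gap at $s_j$ is at least the average of the old gaps at $s_j$ and $s_{j+1}$. It thus exceeds the old gap at $s_{j+1}$, so (9) is preserved.

By (9), stay is dominant whenever it is open. All conditions of Lemma 2 hold. □

### 5.2 Iterative Deepening

The practical variant in [Horák *et al.*, 2018, Section 5.2] starts with $T=1$. It increments $T$ and empties the list when the empty history is closed, or when a trial makes insufficient progress. Progress in a call is the decrease of the gap at its belief, multiplied by the probability of its history. It is sufficient if it reaches a threshold $\rho(T)$, and the published choice is $\rho(T)=0.95^T$. Our proofs use only that a trial with no sufficient call increments $T$.

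The difficulty is that a stalled search needs the closed list, while stalling causes the list to be erased. A loop in the spirit of [Smith, 2007, Theorem 6.9] therefore defeats the algorithm again.

**Proposition 3.** *For every $\epsilon>0$ and $W\ge8+\epsilon$ there is a three-state MDP with $V^*(b_0)=5$ on which iterative deepening with the published rule keeps $\overline V(b_0)\ge W$ forever. This holds for every $\eta\in[0,1)$ and every positive threshold function $\rho$.*

*Proof.* In the initial state $s$, the action *go* costs 1. It stays in $s$ with probability $3/4$ and moves to $z$ otherwise. The action *quit* leads from $s$ to $g$ at cost $W$. In $z$ both actions lead to $g$, with *go* costing 1 and *quit* costing $2W-1$. Thus $V^*(s)=5$, $V^*(z)=1$, $U(s)=W+4/5$ and $U(z)=W$.

As long as $z$ has not been updated, the backup of *go* at $s$ is at least $W+1$. So every update at $s$ adds the vector of *quit*. After the first update, the gaps stay at $\Delta(s)=W-5$ and $\Delta(z)=W-1$. The published rule prefers $s$, because

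$$3(W-5-\eta\epsilon)>W-1-\eta\epsilon.$$

With $T=1$ only $s$ can be updated, so the limit increases after at most two trials. From then on, each trial starts with an empty list, visits only $s$, makes no progress, and increments the limit. □

The instances on which this variant fails cannot be recognized by any algorithm.

**Theorem 3.** *Fix $\epsilon=2$, $\eta=0.8$, $\rho(T)=0.95^T$ and any monotone rule. It is undecidable whether iterative deepening terminates on a given MDP with rational data.*

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with zero counters, which is undecidable [Minsky, 1967]. Let the control states be $1,\dots,m$, with $m\ge2$. State 1 is initial, and state $m$ is halting and loops to itself.

Use registers $(p,c_1,c_2,u)$, starting at $(1,0,0,1)$. For each control state $q$ and each $e_1,e_2\in\{0,1\}$, create an instruction with letter $\#$ and score

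$$q^2u-2qp+e_1(u-2c_1)+e_2(u-2c_2).$$

The unique minimizer has $q=p$, and has $e_j=1$ exactly when $c_j>0$. The instruction performs the corresponding move of the machine, which has the linear form $p\leftarrow q'u$, $c_j\leftarrow c_j+\delta_ju$. Let $J$ consist of the instructions with $q=m$, and build the MDP of Section 3 with $L=2$. The construction is effective.

We claim that, until an instruction of $J$ is executed, trial number $T$ has limit $T$ and starts with an empty list. Such a trial visits only lamps, by Lemma 1. At least $T-1$ updates precede it. By Lemma 1(a) and (c), it lowers each gap by less than $\frac12(0.9)^{T-1}<0.95^T$. Its progress is therefore insufficient, and the claim follows by induction.

If the machine does not halt, then $\Delta(b_0)>L=\epsilon$ forever.

If the machine halts, some update executes an instruction of $J$ and sets $\Delta(z)=0$. Every later update takes place in $X$, and by Lemma 1 it adds the vector of an instruction. On $X$, that vector is at most $11+0.9\max_{s\in X}\Delta(s)$. So each update shrinks the largest gap by a factor $0.9$. Every trial is finite and makes at least one update, so the algorithm terminates. □

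In particular, no computable function of the input size bounds the number of trials of all terminating runs.

## 6 Conclusions

The closed list makes Goal-HSVI terminate, but in the worst case it saves at most a constant factor in the exponent over enumerating histories. In exact arithmetic, this already happens on an 11-state MDP, for every monotone heuristic. With the published heuristic, a logarithmic depth limit gives the best worst-case order of exponent that any schedule can achieve. The published iterative-deepening schedule loses termination altogether.

Our bounds do not cover rules that sample observations, as in Bounded RTDP [McMahan *et al.*, 2005]. Nor do they cover searches that merge histories with equal beliefs, as in [Ho *et al.*, 2024]. Both are natural starting points for an algorithm with a better guarantee.

## References

[Balaji *et al.*, 2019] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019. arXiv:1807.04920.

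[Champernowne, 1933] D. G. Champernowne. The construction of decimals normal in the scale of ten. *Journal of the London Mathematical Society*, 8:254–260, 1933.

[Hauskrecht, 2000] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 13:33–94, 2000.

[Ho *et al.*, 2024] Q. H. Ho, M. S. Feather, F. Rossi, Z. Sunberg, and M. Lahijanian. Sound heuristic search value iteration for undiscounted POMDPs with reachability objectives. In *UAI*, pages 1681–1697, 2024.

[Horák *et al.*, 2018] K. Horák, B. Bošanský, and K. Chatterjee. Goal-HSVI: Heuristic search value iteration for Goal-POMDPs. In *IJCAI*, pages 4764–4770, 2018.

[McMahan *et al.*, 2005] H. B. McMahan, M. Likhachev, and G. J. Gordon. Bounded real-time dynamic programming: RTDP with monotone upper bounds and performance guarantees. In *ICML*, 2005.

[Minsky, 1967] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

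[Smith, 2007] T. Smith. *Probabilistic Planning for Robotic Exploration*. PhD thesis, Carnegie Mellon University, 2007.

[Smith and Simmons, 2004] T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. In *UAI*, pages 520–527, 2004.

[Smith and Simmons, 2005] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. In *UAI*, pages 542–549, 2005.

[Tomášek *et al.*, 2021] P. Tomášek, K. Horák, A. Aradhye, B. Bošanský, and K. Chatterjee. Solving partially observable stochastic shortest-path games. In *IJCAI*, 2021.

[Varonka and Watanabe, 2025] A. Varonka and K. Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923, 2025.
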